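# When Can a Hamilton–Jacobi Safe Set Be Enforced? A Sharp Input Bound for Control-Affine Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite-horizon Hamilton–Jacobi safe set of a differential game guarantees safety up to any tolerance on any finite horizon. We ask whether a controller that does not see the current disturbance can enforce it exactly and forever. We study smooth control-affine games with $n$ states, $m$ control inputs and $l$ disturbance inputs. The constraint set is compact, and the input sets are compact convex neighborhoods of the origin. If $m+l\ge 2n-1$, then in a generic game sampled-data controllers recover the safe set in volume as the sampling period tends to zero. If $m=l<n$, there is a nonempty open set of games in which the safe set fills nearly all of the constraint set, yet no sampled-data controller is safe from any state. When moreover $n\ge3$, the exact upper controlled invariant set of these games is empty, and the undiscounted game has no value despite the Isaacs condition. Thus the bound $2n-1$ is optimal for every $n\ge2$, and for $m=l$ the safe set is generically enforceable up to a null set if and only if $m\ge n$.

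**Keywords:** Differential Games; Hamilton–Jacobi Reachability; Invariant Sets; Sampled-Data Control; Structural Stability

## I. Introduction

Hamilton–Jacobi reachability treats safety as a game between an ego player, who wants to keep the state inside a constraint set, and an adversarial disturbance [1]. The resulting safe set is used as a certificate for the closed-loop system. The certificate is useful only if some implementable controller can honor it for as long as the system runs.

Xue, Wang, Zhan, Fränzle and Feng [2] described the infinite-horizon lower and upper safe sets $\mathcal R^\pm$ as zero level sets of discounted value functions. These sets allow an arbitrarily small constraint violation on each finite horizon. Their paper ends by asking how $\mathcal R^\pm$ relate to the sets $\mathcal R^{*\pm}$ from which the constraint can be kept exactly and forever. Under convexity, Cardaliaguet's theory [3] handles the lower game, where the ego player sees the current disturbance. For the upper game it keeps both the tolerance and the finite horizon. The basic sampled feedback construction of Krasovskii and Subbotin [4] gives a guarantee of the same kind. Exact and approximate play can differ, as shown by Bollobás, Leader and Walters [5] for pursuit games and by Hirsch et al. [6] for finite-horizon level set theorems. In those examples the strengths of the two players are exactly matched. On the positive side, sampled-data safe sets are studied in [7], [8], and approximation results are known under controllability or shadowing assumptions [9]–[11]. In verification, pathologies often disappear once the model is robust [12]. One might therefore expect the gap to be negligible for a typical game. To our knowledge, this has been neither proved nor refuted for control-affine games.

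In this paper we show that the answer depends on the number of inputs. We consider smooth control-affine games whose input sets are compact convex neighborhoods of the origin. Here $\mathcal R^-=\mathcal R^+=:\mathcal R$.

- If $m+l\ge2n-1$, then in a generic game almost every state of $\mathcal R$ can be kept safe by a sampled-data controller (Theorem 1). Along a natural one-parameter family, the volume lost at sampling period $\tau$ is $O(\tau)$ for almost every parameter.
- If $m=l<n$, there is a nonempty *open* set of games in which $\mathcal R$ fills nearly the whole constraint set, while every sampled-data controller fails from every state (Theorem 2). With period $\tau$, failure occurs within time $O(\ln(1/\tau))$. If also $n\ge3$, then $\mathcal R^{*+}=\emptyset$ and every continuous state feedback fails.

The second result answers the question of [2] with a gap that no small perturbation within the class removes. Its proof rests on a normal form. In our games, safety requires an unstable mode to be held exactly at zero. One would expect a perturbation to give one of the players a hold on that mode. When $m=l$, we show that a change of coordinates absorbs every small perturbation. We do not decide the cases with $m\ne l$ and $m+l\le2n-2$.

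Section II defines the sets under comparison. Section III proves the results, Section IV discusses examples, and Section V concludes.

## II. Differential Game Formulation

We write $\|\cdot\|$ for the Euclidean norm, $B_r$ for the closed ball of radius $r$ about the origin, and $\operatorname{vol}$ for Lebesgue outer measure. The dynamics are
$$\dot x=F(x,u,d)=f(x)+G(x)u+E(x)d,\qquad x\in\mathbb R^n,\ u\in U,\ d\in D. \tag{1}$$
The sets $U\subset\mathbb R^m$ and $D\subset\mathbb R^l$, with $m,l\ge1$, are fixed, compact and convex, and contain $0$ in their interiors.

A *game* is a tuple $\mathfrak g=(f,G,E,h)$ of smooth maps on $\mathbb R^n$, where $h$ is real-valued and positive on the boundary of the domain $\mathcal B=B_2$. Put
$$\mathcal X_\epsilon=\{x\in\mathcal B\mid h(x)\le\epsilon\},\qquad \mathcal X=\mathcal X_0 .$$
The space $\mathfrak G(n,m,l)$ of games carries the topology of uniform convergence of all derivatives on compact sets. It is a Baire space in which polynomial games are dense. A property is *generic* if it holds on a countable intersection of open dense sets.

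The sets defined below depend only on the data in $\mathcal B$. When global bounds are needed, we multiply $F$ by a fixed cutoff equal to one near $\mathcal B$, and compose $h$ with the projection onto $\mathcal B$.

Let $\mathcal U$ and $\mathcal D$ be the sets of measurable signals with values in $U$ and $D$, and let $\phi_x^{u,d}$ be the trajectory from $x$. A map $\alpha:\mathcal D\to\mathcal U$ is *non-anticipative* if, for every $t$, signals that agree a.e. on $[0,t]$ have images that agree a.e. on $[0,t]$. Let $\Gamma$ be the set of such maps, and $\Delta$ the set of non-anticipative maps $\beta:\mathcal U\to\mathcal D$.

**Definition 1** ([2]).
$$\begin{aligned}
\mathcal R^-&=\{x\mid\forall\epsilon>0\ \forall T\ \exists\alpha\in\Gamma\ \forall d\in\mathcal D:\ \phi_x^{\alpha(d),d}([0,T])\subseteq\mathcal X_\epsilon\},\\
\mathcal R^+&=\{x\mid\forall\epsilon>0\ \forall T\ \forall\beta\in\Delta\ \exists u\in\mathcal U:\ \phi_x^{u,\beta(u)}([0,T])\subseteq\mathcal X_\epsilon\},\\
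\mathcal R^{*-}&=\{x\mid\exists\alpha\in\Gamma\ \forall d\in\mathcal D:\ \phi_x^{\alpha(d),d}([0,\infty))\subseteq\mathcal X\},\\
\mathcal R^{*+}&=\{x\mid\forall\beta\in\Delta\ \exists u\in\mathcal U:\ \phi_x^{u,\beta(u)}([0,\infty))\subseteq\mathcal X\}.
\end{aligned}$$

**Definition 2.** A *sampled-data controller* starts at $t_0=0$. At each instant $t_j$ it chooses the next instant $t_{j+1}>t_j$ and a value in $U$ to hold on $[t_j,t_{j+1})$. These choices are arbitrary functions of the past state and disturbance, subject to $t_j\to\infty$ in every play. The set $\mathcal S$ consists of the states from which some such controller keeps the trajectory in $\mathcal X$ forever against every $d\in\mathcal D$. The set $\mathcal S_\tau$ is defined in the same way with $t_j=j\tau$.

The Isaacs condition holds for (1), with Hamiltonian
$$H(x,p)=\min_{u\in U}\max_{d\in D}p\cdot F(x,u,d)=\max_{d\in D}\min_{u\in U}p\cdot F(x,u,d).$$
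A vector $p$ is a *proximal normal* to a closed set $\mathcal K$ at $x\in\mathcal K$ if $\operatorname{dist}(x+p,\mathcal K)=\|p\|$. The set $\mathcal K$ is a *discriminating domain* if $H(x,p)\le0$ for all such pairs. We use the following known facts, which hold for bounded Lipschitz control-affine dynamics with compact convex input sets.

**Proposition 1** ([3], [13]).

1. From every point of a discriminating domain, some $\alpha\in\Gamma$ keeps the state in that domain forever.
2. The sets $\mathcal R^-$, $\mathcal R^+$ and $\mathcal R^{*-}$ all equal the largest discriminating domain contained in $\mathcal X$.

In the terminology of [3], $\mathcal R^{*-}$ is the discriminating kernel and $\mathcal R^+$ is the leadership kernel, and these coincide under the Isaacs condition. Also, $x\in\mathcal R^\pm$ exactly when the corresponding value for the payoff $\max_{[0,T]}h$ is nonpositive for every $T$. By [13], these values depend only on $H$ and $h$, even without convexity. This gives $\mathcal R^-=\mathcal R^+$, as in [2].

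We call the common set $\mathcal R$, or $\mathcal R(\mathfrak g)$. A sampled-data controller can be played against any $\beta\in\Delta$ one sampling interval at a time, so
$$\mathcal S_\tau\subseteq\mathcal S\subseteq\mathcal R^{*+}\subseteq\mathcal R. \tag{2}$$

## III. Comparison of $\mathcal R$ with $\mathcal S$ and $\mathcal R^{*+}$

### A. Games with many inputs

We begin with a variant of control with a guide [4]. The controller applies, one period late, the average input of a guide that stays in $\mathcal K$.

**Lemma 1.** For each game there is $L>0$ with the following property. Let $\tau\in(0,1]$ and $\sigma\in[0,1]$. Let $\mathcal K\subseteq\mathcal B$ be nonempty and closed, with $H(x,p)\le-\sigma\|p\|$ for all its proximal normals. Define
$$e_\tau(x)=\min\{\|x-\bar x+\tau G(\bar x)u\|\mid \bar x\in\mathcal K,\ u\in U\}.$$
If a minimizing $u$ is held for time $\tau$ from $x$, then for every disturbance the resulting state $x^+$ satisfies
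$$e_\tau(x^+)\le\max\{e_\tau(x)-\sigma\tau,0\}+L\tau\,(e_\tau(x)+\tau). \tag{3}$$

*Proof.* Let $(\bar x,u)$ be the minimizer and put $e=x-\bar x+\tau G(\bar x)u$. Let $\bar d\in D$ be the average disturbance over the period. The state stays within $\|e\|+O(\tau)$ of $\bar x$, so
$$x^+=\bar x+e+\tau\big(f(\bar x)+E(\bar x)\bar d\big)+O\big(\tau(\|e\|+\tau)\big).$$

Give the adversary an extra additive input $\eta\in B_\sigma$. The new Hamiltonian is $H+\sigma\|p\|$, so $\mathcal K$ is still a discriminating domain. Take $\eta$ to be the point of $B_\sigma$ nearest to $e/\tau$, and apply Proposition 1 from $\bar x$ with the constant disturbance $(\bar d,\eta)$. We obtain $\bar x^+\in\mathcal K$ and an average control $\bar u\in U$ with
$$\bar x^+=\bar x+\tau\big(f(\bar x)+G(\bar x)\bar u+E(\bar x)\bar d+\eta\big)+O(\tau^2).$$
Subtraction gives
$$x^+-\bar x^++\tau G(\bar x^+)\bar u=e-\tau\eta+O\big(\tau(\|e\|+\tau)\big).$$
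All constants depend only on the game, and (3) follows. ∎

To create the margin $\sigma$, we make the game slightly harder. For $s\ge0$ let
$$\mathfrak g_s=(f,\ e^{-s}G,\ e^{s}E,\ h+s).$$
Its Hamiltonian $H_s$ is nondecreasing in $s$ and its constraint set shrinks. Hence $\mathcal R(\mathfrak g_s)$ is nonincreasing. We call $\mathfrak g$ *nondegenerate* if the matrix $[f\ G\ E]$ has rank $n$ at every point of $\mathcal X$.

**Lemma 2.** If $\mathfrak g$ is nondegenerate, there is $c>0$ such that for $x\in\mathcal X$ and $0<s\le1$, the inequality $H_s(x,p)\le0$ implies $H(x,p)\le-cs\|p\|$.

*Proof.* Put $A_u=\max_{u\in U}(-p\cdot Gu)\ge0$ and $A_d=\max_{d\in D}p\cdot Ed\ge0$. Then
$$H_s=p\cdot f-e^{-s}A_u+e^sA_d .$$
If $H_s\le0$, it follows that $H\le-\frac s2(A_u+A_d)$. By nondegeneracy and compactness, $|p\cdot f|+A_u+A_d\ge5c\|p\|$ on $\mathcal X$ for some $c>0$. Therefore
$$5c\|p\|\le|H|+2(A_u+A_d)\le5|H|/s .\qquad∎$$

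The next proof varies the input bounds monotonically, a device familiar from the theory of control sets [14].

**Theorem 1.**

1. Let $\mathfrak g$ be nondegenerate. There is $C$ such that $\mathcal R(\mathfrak g_{C\tau})\subseteq\mathcal S_\tau(\mathfrak g)$ for all small $\tau$. Moreover, for almost every $s\ge0$,
$$\operatorname{vol}\big(\mathcal R(\mathfrak g_s)\setminus\mathcal S_\tau(\mathfrak g_s)\big)=O(\tau)\quad\text{as }\tau\to0 .$$
2. Let $m+l\ge2n-1$. Then all games in an open dense subset of $\mathfrak G(n,m,l)$ are nondegenerate. For a generic game, $\operatorname{vol}(\mathcal R\setminus\mathcal S_\tau)\to0$ as $\tau\to0$. In particular, $\mathcal S$, $\mathcal R^{*+}$ and $\mathcal R$ generically agree up to null sets.

*Proof.* 1. Let $\mathcal K=\mathcal R(\mathfrak g_{C\tau})$ with $C\ge2L/c$, and assume it is nonempty. By Lemma 2, for small $\tau$ we may apply Lemma 1 with $\sigma=2L\tau\le1$. The function $e_\tau$ vanishes on $\mathcal K$, and (3) preserves the bound $e_\tau\le2L\tau^2$. So a trajectory starting in $\mathcal K$ stays within $C'\tau$ of $\mathcal K$, with $C'$ independent of $C$. Since $h\le-C\tau$ on $\mathcal K$, the trajectory stays in $\mathcal X$ once $C\ge C'\operatorname{Lip}(h)$.

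Each $\mathfrak g_s$ is nondegenerate, and $(\mathfrak g_s)_t=\mathfrak g_{s+t}$. With $\varphi(s)=\operatorname{vol}\mathcal R(\mathfrak g_s)$, the volume lost in $\mathfrak g_s$ is therefore at most $\varphi(s)-\varphi(s+C_s\tau)$. This is $O(\tau)$ wherever the monotone function $\varphi$ is differentiable.

2. The $n\times(m+l+1)$ matrices of rank less than $n$ form finitely many manifolds, each of codimension at least $m+l+2-n>n$. Hence the differences between such matrices and values of $[f\ G\ E]$ form a null set. Adding almost any constant matrix to $[f\ G\ E]$ thus gives rank $n$ on all of $\mathcal B$. Full rank on $\mathcal B$ is an open condition.

Next suppose $\mathfrak g^j\to\mathfrak g$ and $x\in\mathcal R(\mathfrak g^j)$ for infinitely many $j$. Fix $\epsilon$ and $T$. By Grönwall's inequality, for large such $j$ a winning strategy of $\mathfrak g^j$ keeps the trajectories of $\mathfrak g$ in $\mathcal X_\epsilon$ on $[0,T]$. So $x\in\mathcal R(\mathfrak g)$. By the reverse Fatou lemma, $\mathfrak g\mapsto\operatorname{vol}\mathcal R(\mathfrak g)$ is upper semicontinuous. It is therefore continuous at a generic game. At a nondegenerate point of continuity, part 1 gives the claim, because $\mathfrak g_{C\tau}\to\mathfrak g$. ∎

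**Remark 1.** The rank condition is used only at boundary points of the sets $\mathcal R(\mathfrak g_s)$. Suppose that all points of $\mathcal X$ where it fails lie in the interior of $\mathcal R(\mathfrak g_{s_0})$ for some $s_0>0$. Then part 1 remains valid for $s\in[0,s_0)$.

### B. A normal form that survives perturbation

In this subsection and the next, $m=l<n$. After rescaling the inputs, we may assume that $U$ and $D$ contain $B_1$ and lie in $B_M$. Put $\theta=1/(8M+8)$.

Write $x=(y,z,w)\in\mathbb R\times\mathbb R^m\times\mathbb R^{n-m-1}$. Split $z=(a,b)$, and split $u=(u_a,u_b)$ and $d=(d_a,d_b)$ in the same way. The model dynamics $F^0$ are
$$\begin{aligned}
\dot y&=y+a\,(d_a+q_a)+b\cdot(u_b+q_b), &\qquad \dot w&=-w,\\
\dot a&=-a+u_a+\theta d_a, & \dot b&=-b+d_b .
\end{aligned} \tag{4}$$
The splitting and the linear map $q(z,w)=(q_a,q_b)$ are given in the table. Terms and conditions that involve an absent variable are dropped.

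| Case | Dimensions | Splitting | $q$ |
|---|---|---|---|
| I | $m=1,\ n=2$ | $z=b$ | $q_b=\theta b$ |
| II | $m\ge2$ | $a\in\mathbb R,\ b\in\mathbb R^{m-1}$ | $0$ |
| III | $m=1,\ n\ge3$ | $z=a$ | $q_a=w_1$ |

For $v=(u,d)$ put $\Lambda v=(d_a,u_b)$ and $\Sigma v=(u_a+\theta d_a,d_b)$. The map $v\mapsto(\Lambda v,\Sigma v)$ is invertible. Let
$$Q_N=\{|y|\le N,\ \|z\|\le N,\ \|w\|\le N\}.$$

In (4), neither player can make $\dot y$ nonzero on $\{y=0,z=0\}$. The key fact is that this property persists.

**Lemma 3.** For all $N\ge1$ and $\varepsilon>0$, the model $F^0$ has an open neighborhood among dynamics of the form (1) with the following property. For each $F$ in it, there is a smooth diffeomorphism $\Phi$ of $\mathbb R^n$ such that $\Phi$ and $\Phi^{-1}$ are within $\varepsilon$ of the identity on $Q_N$, and in the coordinates $\Phi$ the dynamics on $Q_N$ are
$$\dot y=\lambda y+z\cdot\mu,\qquad\dot z=-z+\nu,\qquad\dot w=-w+\rho_3, \tag{5}$$
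where
$$\lambda=1+\rho_0,\qquad\mu=\Lambda v+q+\rho_1,\qquad\nu=\Sigma v+\rho_2 .$$
Each $\rho_i(x,v)$ is smooth, affine in $v$, and has $C^1$ norm at most $\varepsilon$ on $Q_N\times U\times D$.

*Proof.* We construct a graph over $w$ with a conormal that annihilates every available velocity. We use the equations of singular trajectories [15], and adapt the classical argument that a Hamiltonian stable manifold is Lagrangian [16].

*Step 1: an auxiliary vector field.* Write $F=f+\sum_{i=1}^{2m}v_ig_i$. For a row vector $p$, consider
$$\dot x=F(x,v),\qquad\dot p=-p\,\partial_xF(x,v).$$
With $[X,X']=(\partial_xX')X-(\partial_xX)X'$, the functions $\xi_i=p\,g_i(x)$ satisfy
$$\dot\xi_i=p[f,g_i]+\sum_jv_j\,p[g_j,g_i].$$
Write $p=p_0(1,\pi,\chi)$ according to the splitting $(y,z,w)$, with $p_0>0$. For the model, the matrix $(p[g_j,g_i])_{ij}$ is $p_0(\Lambda^\top\Sigma-\Sigma^\top\Lambda)$. It is invertible, being a multiple of the pullback of the standard symplectic form by $(\Lambda,\Sigma)$.

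So, on any given compact set of $(x,\pi,\chi)$ and for $F$ near $F^0$, the condition $\dot\xi=0$ determines a smooth function $v=v^*(x,\pi,\chi)$. This function is only a tool and need not take values in $U\times D$. Substituting it gives a vector field $\Xi_F$ in the variables $(x,\pi,\chi)$. On compact sets, $\Xi_F$ depends continuously on $F$ with all derivatives.

*Step 2: the model field.* For $F^0$ we have $\dot p_0=-p_0$ and $\xi=p_0(\Lambda^\top z+\Sigma^\top\pi)$. Hence $\dot\xi=0$ means $\dot z=z$ and $\dot\pi=\pi$. The adjoint equation reads
$$\dot\pi=2\pi-(\Lambda v+q)-(\partial_zq)^\top z,$$
so $\Lambda v^*+q=\pi-(\partial_zq)^\top z$. Therefore $\Xi_{F^0}$ is
$$\dot y=y+z\cdot\big(\pi-(\partial_zq)^\top z\big),\quad\dot z=z,\quad\dot\pi=\pi,\quad\dot\chi=2\chi-(\partial_wq)^\top z,\quad\dot w=-w .$$
The origin is a hyperbolic zero, and its stable manifold is the $w$-space.

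*Step 3: persistence.* A hyperbolic zero of a smooth vector field persists under perturbation. Its stable manifold is smooth, and compact parts of that manifold depend continuously on the field in each $C^k$ topology [17, Ch. 2]. For $F$ near $F^0$, the stable manifold of $\Xi_F$ thus contains a graph
$$\mathcal W=\{y=Y(w),\ z=Z(w),\ \pi=P(w),\ \chi=X(w),\ \|w\|\le N+2\},$$
with $Y,Z,P,X$ as small as we wish in $C^3$. If $w$ is absent, $\mathcal W$ is the zero itself.

The field on $\mathcal W$ is $C^1$-close to $\dot w=-w$. So $\mathcal W$ is forward invariant, and the derivative of its flow is bounded for $t\ge0$. Also $\dot p_0\le-p_0/2$ on $\mathcal W$, and hence $p(t)\to0$. Since $\xi$ is constant along trajectories, $\xi=0$ on $\mathcal W$.

*Step 4: the conormal.* Let $\mathcal N$ be the projection of $\mathcal W$ to the state space. A variation through trajectories in $\mathcal W$ satisfies $\frac d{dt}\delta x=\partial_xF\,\delta x+\sum_ig_i\,\delta v_i$. Consequently
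$$\tfrac d{dt}(p\,\delta x)=\xi\cdot\delta v=0 .$$
As $\delta x$ is bounded and $p\to0$, we get $p\,\delta x=0$. Thus $p$ annihilates the tangent space of $\mathcal N$. This space contains $F(x,v^*)$, and $\xi=0$, so $pf=0$ as well. Therefore $pF(x,v)=0$ on $\mathcal N$ for every $v$.

*Step 5: coordinates.* Cut off $Y,Z,P$ outside $\|w\|\le N+1$, and set
$$\psi=y-Y(w)+P(w)\cdot(z-Z(w)),\qquad\Phi=(\psi,\ z-Z(w),\ w).$$
The map $\Phi$ is a diffeomorphism. It and its inverse are $C^3$-close to the identity on compact sets.

Over $\|w\|\le N+1$, the differential of $\psi$ on $\mathcal N$ annihilates the tangent space and has $(y,z)$-components $(1,P)$. It therefore equals $(1,P,X)$. By Step 4, the first component of the transformed dynamics vanishes on $\{y=0,z=0\}$ for every $v$.

Let $\varrho$ be the difference between this component and that of $F^0$. It is $C^2$-small on $Q_N$ and vanishes on $\{y=0,z=0\}$. Hence $\varrho=y\rho_0+z\cdot\rho_1$, where
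$$(\rho_0,\rho_1)=\int_0^1\partial_{(y,z)}\varrho(ty,tz,w,v)\,dt$$
is $C^1$-small and affine in $v$. The other components give $\rho_2$ and $\rho_3$. ∎

### C. Strategies of the two players

We now work with (5). Let $N>N_0:=2M+4$, and let $\varepsilon$ be sufficiently small. Then $\frac12\le\lambda\le2$ and $\|\nu\|\le2M$. A trajectory can therefore leave $Q_N$ only by reaching $|y|=N$. Until then, the bound $\|b\|\le M+1$ is preserved, as is any bound $\|w\|\le c$ with $c\ge\frac18$.

Split $\mu=(\mu_a,\mu_b)$ and $\nu=(\nu_a,\nu_b)$. A player who knows the opponent's current input can prescribe half of these quantities.

**(E)** Let $\|b\|\le M+1$ and $d\in D$. Let $\omega(u)$ be affine in $u$ with sufficiently small coefficients. The equation $(\nu_a,\mu_b)=\omega(u)$ reads
$$u=\omega(u)-(\theta d_a,q_b)+O(\varepsilon).$$
Since $\|(\theta d_a,q_b)\|\le\frac18$, the right side is an affine contraction of $B_1$. So there is a unique solution, and it lies in $U$.

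**(A)** Let $\|w\|\le\frac14$, $u\in U$ and $\|\omega\|\le\frac14$. The equation $(\mu_a,\nu_b)=\omega$ reads
$$d=\omega-(q_a,0)+O(\varepsilon).$$
For the same reason it has a unique solution in $D$. This solution is affine in $(u,\omega)$ and smooth in $x$.

When $\omega$ is Lipschitz in $x$, the closed loop has unique solutions. Each rule then defines a non-anticipative strategy.

**Lemma 4.** There is a nonempty open ball, independent of $N$ and of the small $\varepsilon$, from each point of which some $\alpha\in\Gamma$ keeps the state of (5) in $Q_{N_0}$ forever.

*Proof.* The choice $(\nu_a,\mu_b)=0$ gives $\dot a=-a$ and $\dot y=\lambda y+a\mu_a$. It keeps the set
$$\mathcal I=\{y=0,\ a=0,\ \|b\|\le M+1,\ \|w\|\le M+4\}$$
invariant. It remains to reach $\mathcal I$ from an open set of states.

*Cases I and II.* Start within a small distance $r$ of a point with $\|b\|=1$ and all other coordinates zero. Since $\|\dot b\|\le2M+2$, we have $\|b\|\ge\frac12$ up to time $t_*=1/(8M+8)$. Put
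$$\bar y(t)=(1-t/t_*)\,y(0),\qquad \bar a(t)=(1-t/t_*)\,a(0),$$
and impose
$$\nu_a=\bar a+\dot{\bar a},\qquad\mu_b=(\dot{\bar y}-\lambda\bar y-\bar a\mu_a)\,\frac{b}{\|b\|^2}.$$
The right sides are affine in $u$ with coefficients $O(r)$, so (E) applies. The first equation gives $a=\bar a$. The second then gives $\frac d{dt}(y-\bar y)=\lambda(y-\bar y)$, so $y=\bar y$. The state reaches $\mathcal I$ at time $t_*$.

*Case III.* Let $t_*=1/(2M+10)$, take $c_0$ large, and put $a_0=t_*/(8c_0)$. Start in the open set of states satisfying
$$\|w-(M+3,0,\dots,0)\|<\tfrac12,\qquad0<a<a_0,\qquad y=-ca^2\ \text{ for some }c\in(c_0,2c_0).$$
Up to time $t_*$ we have $M+2\le w_1\le M+4$, and hence $1\le\mu_a\le2M+5$. Impose
$$\nu_a=a+\frac{\lambda a}2-\frac{\mu_a}{2c}.$$
The coefficients are $O(1/c_0)$, so (E) applies. This choice gives
$$\tfrac d{dt}(y+ca^2)=\lambda(y+ca^2),\qquad\dot a\le a_0-\frac1{4c_0}\le-\frac1{8c_0}.$$
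Thus $y=-ca^2$ is maintained, and $a$ reaches $0$ by time $t_*$. The state is then in $\mathcal I$.

In all cases the trajectory stays in $Q_{N_0}$. ∎

**Lemma 5.** From every state in $Q_N$, the adversary can drive (5) to $|y|=N$ in each of the following senses.

1. It can do so against every sampled-data controller. For period $\tau\le1$, the time needed is at most $C+6\ln(1/\tau)$, with $C$ independent of the state, the controller and $\tau$.
2. In Cases II and III, a single $\beta\in\Delta$ does so against every $u\in\mathcal U$.
3. In Cases II and III, for every continuous feedback $u(t,x)$ with values in $U$, some disturbance and some closed-loop solution do so.

*Proof.* We stop as soon as $|y|=N$, and set $d=0$ afterwards.

*Preparation.* Call a state *prepared* if $b=0$ and $\|w\|\le\frac18$. Play $d=0$ until time $T_0=\ln(16N)$. Then $\|b\|,\|w\|\le\frac18$. On $[T_0,T_1]$, with $T_1=T_0+1$, use (A) with
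$$\omega=\big(0,\,-(t-T_0)\,b(T_0)\big).$$
This gives $b(t)=(T_1-t)\,b(T_0)$, so the state is prepared at time $T_1$.

With $\omega=0$, a prepared state remains prepared and $\dot y=\lambda y$. Hence
$$\text{from a prepared state with }y\ne0,\text{ the adversary wins within time }2\ln(N/|y|). \tag{6}$$
In Cases II and III, any $\omega=(\omega_a,0)$ with $|\omega_a|\le\frac14$ also keeps the state prepared. It gives
$$\dot y=\lambda y+\omega_aa,\qquad\dot a=V(x,u)+k(x)\,\omega_a, \tag{7}$$
where $V$ is smooth and $k=\theta+O(\varepsilon)\ge\theta/2$.

*Part 1.* Use $\omega=0$ until the first sampling instant at or after $T_1$, and reset the clock to $0$ there. Let $\delta$ be the smaller of the next hold length and a small constant $\delta_0\le1$. The input $u$ is constant on $[0,\delta]$.

We claim that the adversary can reach a prepared state with $|y|\ge c\delta^3$ by time $\delta$, where $c=\theta/5000$. We may assume $|y(0)|<c\delta^3$. We compare two continuations, marked $\pm$. Both stay in $Q_N$ if $\delta_0$ is small.

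In Cases II and III, take $\omega_a=\pm\frac14$. By (7),
$$\dot a^+-\dot a^-\ge\theta/4-O(\delta)\ge\theta/8 .$$
It follows that
$$\frac{\theta\delta^2}{64}\le\frac14\int_0^\delta(a^+-a^-)\,dt=\sum_\pm\Big(y^\pm(\delta)-y(0)-\int_0^\delta\lambda^\pm y^\pm\,dt\Big)\le8\max_{\pm,\ t\le\delta}|y^\pm(t)|.$$
One of the two continuations therefore proves the claim.

In Case I, let $\zeta(t)=\frac18\min\{t,\delta-t\}$ and take $\omega^\pm=\pm(\zeta+\dot\zeta)$. Then $b^\pm=\pm\zeta$, both states are $O(\delta)$, and both are prepared at time $\delta$. Under (A) we have $\mu=u+\theta b+\tilde\rho(x,\omega)$, where $\tilde\rho$ is affine in $\omega$ and has $C^1$ norm $O(\varepsilon)$. Thus
$$\mu^+-\mu^-=2\theta\zeta+\kappa\dot\zeta+O(\varepsilon\delta)$$
for a constant $\kappa=O(\varepsilon)$. Put $I^\pm(t)=\exp\int_t^\delta\lambda^\pm=e^{\delta-t}+O(\varepsilon\delta)$. Variation of constants gives
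$$\begin{aligned}
y^+(\delta)+y^-(\delta)&=\big(I^+(0)+I^-(0)\big)y(0)+\int_0^\delta\zeta\,(I^+\mu^+-I^-\mu^-)\,dt\\
&\ge-4c\delta^3+2\theta\int_0^\delta\zeta^2\,dt+\kappa\int_0^\delta\zeta\dot\zeta\,dt-O(\varepsilon\delta^3).
\end{aligned}$$
The last two integrals equal $\delta^3/768$ and $0$. For small $\varepsilon$ the sum is at least $2c\delta^3$, and the claim follows.

Now apply (6). For a periodic controller $\delta\ge\delta_0\tau$, which gives the time bound.

*Part 2.* By (6) we may assume $y(T_1)=0$. Given $u\in\mathcal U$, let $\tilde x$ be the trajectory after $T_1$ under the rule $\omega_a=a/(4N)$. The strategy has two branches.

(i) Suppose $\tilde a$ does not vanish identically on any interval $[T_1,T_1+\delta]$ with $\delta>0$. The adversary follows this rule.

(ii) Otherwise, $a(T_1)=0$ and $V(\tilde x(t),u(t))=0$ a.e. on some such interval. The adversary then plays $\omega_a=\frac14$. Since $\|x(t)-\tilde x(t)\|=O(t-T_1)$, equation (7) gives $\dot a\ge\theta/8-O(t-T_1)$ on that interval. So $a>0$ just after $T_1$. If $a$ later returns to $0$, the adversary switches to $\omega_a=0$ at the first such time.

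In both branches $\omega_aa\ge0$, and its integral over $[T_1,t]$ is positive for every $t>T_1$. Hence $y>0$ and $\dot y\ge y/2$, so $y$ reaches $N$.

Two controls that agree on $[0,t]$ with $t>T_1$ select the same branch. The strategy is therefore non-anticipative. Branching on the opponent's behavior on arbitrarily short intervals is a device from [5], also used in [6].

*Part 3.* With a continuous feedback, each stage above has a closed-loop solution by Peano's theorem. If $y=a=0$ at time $T_1$, one of $\omega_a=\pm\frac14$ gives $\dot a(T_1)\ne0$, so $a\ne0$ shortly afterwards. If $y=0$ and $a\ne0$, the rule $\omega_a=a/(4N)$ makes $y$ positive. Then (6) applies. ∎

### D. The open set of games and the sharp bound

**Theorem 2.** Let $1\le m=l<n$ and $0<r<1$. There is a nonempty open set $\mathcal O\subset\mathfrak G(n,m,m)$ in which every game has the following properties.

1. $B_{1-r}\subseteq\mathcal R\subseteq\mathcal X\subseteq B_{1+r}$.
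2. $\mathcal S=\emptyset$. For every initial state and every sampled-data controller, some disturbance drives the state out of $\mathcal B=B_2$. For period $\tau\le1$, this happens by time $C+6\ln(1/\tau)$, with $C$ depending only on the game.
3. If $n\ge3$, then $\mathcal R^{*+}=\emptyset$. From every initial state, some $\beta\in\Delta$ drives the state out of $\mathcal B$ against every control. Under every continuous feedback $u(t,x)$, some disturbance and some closed-loop solution also leave $\mathcal B$.

*Proof.* Let the ball of Lemma 4 have center $x^0$ and radius $2r_0$. Choose $r_1>r_0$ so that the ball of radius $r_1$ about $x^0$ contains the unit neighborhood of $Q_{N_0}$. Let $\Psi$ be a smooth radial diffeomorphism of $\mathbb R^n$ that maps the closed balls of radii $r_0$ and $r_1$ about $x^0$ onto $B_{1-r}$ and $B_{1-r/2}$.

Next choose $N>N_0$ with $\Psi^{-1}(\mathcal B)\subseteq Q_{N-2}$. Then choose $\varepsilon<\min\{r_0,1\}$ small enough for Lemmas 4 and 5.

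Let $\mathcal O$ consist of the games that satisfy two conditions:

- The dynamics, pulled back by $\Psi$, lie in the neighborhood given by Lemma 3.
- The function $h$ is negative on $B_{1-r/2}$ and positive on $\{1+r\le\|x\|\le2\}$.

This set is open. It contains the image of $F^0$ under $\Psi$, with $h=\|x\|^2-1$.

For a game in $\mathcal O$, use the coordinates $\Phi\circ\Psi^{-1}$. They map $B_{1-r}$ into the ball of Lemma 4, and the preimage of $Q_{N_0}$ lies in $B_{1-r/2}\subseteq\mathcal X$. Lemma 4 thus gives $B_{1-r}\subseteq\mathcal R^{*-}=\mathcal R$.

The same coordinates map $\mathcal B$ into $Q_{N-1}$. A trajectory that reaches $|y|=N$ has therefore left $\mathcal B$. Cases II and III cover all $n\ge3$, so Lemma 5 gives parts 2 and 3. ∎

Since $\mathcal O$ is open, it contains polynomial games. Theorems 1 and 2, together with (2), give the following classification.

**Corollary 1.** For $m=l$, the following statements are equivalent:

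1. $m\ge n$;
2. $\operatorname{vol}(\mathcal R\setminus\mathcal S)=0$ for a generic game;
3. $\operatorname{vol}(\mathcal R\setminus\mathcal S)=0$ for a dense set of games.

For $n\ge3$, the same holds with $\mathcal R^{*+}$ in place of $\mathcal S$. For every $n\ge2$, the choice $m=l=n-1$ shows that $2n-1$ cannot be replaced by $2n-2$ in Theorem 1.

The equality of the discounted values in [2] also fails to extend to discount zero.

**Corollary 2.** Let $n\ge3$ and $\mathfrak g\in\mathcal O$. Although the Isaacs condition holds, every $x\in B_{1-r}$ satisfies
$$\inf_{\alpha\in\Gamma}\sup_{d\in\mathcal D}\sup_{t\ge0}h\big(\phi_x^{\alpha(d),d}(t)\big)\le0<\min_{\partial\mathcal B}h\le\sup_{\beta\in\Delta}\inf_{u\in\mathcal U}\sup_{t\ge0}h\big(\phi_x^{u,\beta(u)}(t)\big).$$

*Proof.* The first inequality holds because $x\in\mathcal R^{*-}$. The last holds because some $\beta$ forces every trajectory across $\partial\mathcal B$. ∎

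**Remark 2.** The logarithmic order in Theorem 2 is optimal. Apply Lemma 1 with $\mathcal K=\mathcal R$ and $\sigma=0$. From a state in $\mathcal R$, it gives $e_\tau+\tau\le\tau e^{Lt}$ at the sampling instants. The state thus remains within $O(\sqrt\tau)$ of $\mathcal R$ until time $\ln(1/\tau)/(2L)$.

The question in [2] also allows nonconvex control sets. In that setting the lower equality can fail on an open set as well.

**Proposition 2.** Let $n\ge3$, and let $\mathcal O$ be the set constructed for $U=D=[-1,1]$. Replace $U$ by $\{-1,1\}$. Then every game in $\mathcal O$ satisfies $B_{1-r}\subseteq\mathcal R^-=\mathcal R^+$ and $\mathcal R^{*-}=\mathcal R^{*+}=\emptyset$.

*Proof.* The Hamiltonian is unchanged, so $\mathcal R^\pm$ are unchanged by [13]. The set $\mathcal R^{*+}$ can only shrink.

Fix $\alpha\in\Gamma$ and work with (5) in Case III, until $|y|=N$. Under $d=0$ we have $\dot a=-a+u+O(\varepsilon)$ with $|u|=1$. So $a(t_*)\ne0$ at some time $t_*\ge T_0$. Choose $\varsigma\in\{-1,1\}$ with $\varsigma y(t_*)\ge0$, and put
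$$J=\varsigma y+ca^2,\qquad c=\frac1{8N+8}.$$
Then $J(t_*)>0$.

On successive intervals of length $\delta$, play $d=\varsigma\operatorname{sign}a$, with $a$ evaluated at the start of the interval. Since $\alpha$ is non-anticipative, this defines one disturbance signal. We have $|w_1|\le\frac18$ and $|\dot a|\le N+2$. Hence $\varsigma a\mu_a\ge\frac34|a|-O(\delta)$, and
$$\dot J=\lambda(J-ca^2)+\varsigma a\mu_a+2ca\dot a\ge\lambda J-O(\delta).$$
If $\delta$ is small relative to $J(t_*)$, then $J$ grows exponentially. So the state reaches $|y|=N$. ∎

## IV. Examples

**Example 1.** For $n=3$ and $U=D=[-1,1]$, the model (4) is the quadratic system
$$\dot y=y+a(d+w),\qquad\dot a=-a+u+\tfrac1{16}d,\qquad\dot w=-w .$$
While $w$ is large, the sign of $d+w$ is known, and the ego player can steer an open set of states onto the line $y=a=0$. Once $w$ is small, the adversary can play $d=-w$ and let any nonzero $y$ grow. Safety then requires the exact cancellation $u=-d/16$. A sampled-data controller only approximates this cancellation. That suffices on each finite horizon, which is all that $\mathcal R^+$ records.

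**Example 2.** The Moore–Greitzer game considered in [2] is
$$\dot x=-y-\tfrac32x^2-\tfrac12x^3+d,\qquad\dot y=(0.8076+u)x-0.9424\,y,$$
with $|u|\le0.01$ and $|d|\le0.02$. Its constraint function is $h=h_0/(1+h_0^2)$, where $h_0=x^2+y^2-0.25$. The game lies in $\mathfrak G(2,1,1)$, a class to which Theorem 2 applies. It even shares the input structure of Case I: the disturbance moves $x$, and the control enters through the product $ux$. Nevertheless, its degeneracy is harmless.

The rank condition fails only at the origin. Let $\ell$ be a root of $\ell^2+0.9424\,\ell+0.8076=0$, and put $\zeta=x+\ell y/0.8076\in\mathbb C$. For $u=0$,
$$\dot\zeta=\ell\zeta-\tfrac32x^2-\tfrac12x^3+d,\qquad\operatorname{Re}\ell=-0.4712 .$$
On the ellipse $|\zeta|\le0.08$ we have $|x|,|y|\le0.095$ and $h<-0.2$. On its boundary,
$$\tfrac d{dt}|\zeta|\le-0.0376+0.014+|d|<0\qquad\text{for }|d|\le0.02\,e^{0.1}.$$
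So the origin is interior to $\mathcal R(\mathfrak g_{0.1})$. By Remark 1, sampling loses only $O(\tau)$ of the volume of $\mathcal R(\mathfrak g_s)$ for almost every $s\in[0,0.1)$.

## V. Conclusion and Future Work

We compared the infinite-horizon Hamilton–Jacobi safe set of a smooth control-affine game with the states that can be kept safe exactly. With at least $2n-1$ inputs in total, the two generically agree up to a null set. With equally many inputs for both players and fewer controls than states, the safe set can be nearly full while no state is safe under sampled-data control. This failure persists under all small smooth perturbations of $f$, $G$, $E$ and $h$. Perturbations that add input channels or break the affine structure are not covered.

Two questions remain open. The first is whether generic agreement holds when $m\ne l$ and $m+l\le2n-2$. The second is whether $\mathcal R^{*+}$ and $\mathcal R$ generically agree up to a null set in $\mathfrak G(2,1,1)$, where we have shown failure only for $\mathcal S$.
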